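\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\BH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\excont}{\smallskip\noindent{\sc Example (continued).\quad}}

\begin{document}

\title{The limits of Newton's step rule at degenerate minima\\ of convex analytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bilinear Hessian makes Newton's step rule affordable in large problems. Carlsson, Nikitin, Troedsson and Wendt proved that Gradient Descent with this rule converges linearly near a strongly convex minimum. We study how far this result extends. We show that the method, with no line search, converges locally at every minimum of every convex real analytic function, although a single step may increase the objective by an arbitrarily large factor. If $p\le q$ are the smallest and largest finite orders of growth along lines through the minimum, the convergence is linear when $p=q$, and the error is $O(k^{-p/(2q-2p)})$ otherwise. We prove a matching lower bound for every such function with $p=2<q$. It holds on an open set of initial points, which has density one at the minimum if the Hessian there has two distinct positive eigenvalues. For $2<p<q$ the exponent is attained by an example whenever $p$ divides $q$. Neither convexity nor analyticity can be dropped. The theorem also fails for Daniel's Conjugate Gradient method with the same step rule: we construct a convex form in two variables on which that method, without periodic restart, diverges geometrically from an open cone of initial points.
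\end{abstract}

\section{Introduction}\label{sec:intro}

A line search can account for most of the cost of a descent method, and it is tempting to replace it by the minimizer of a local quadratic model. Let $f$ be a smooth function on a finite dimensional inner product space $\X$, and let $\BH|_x$ be its bilinear Hessian at $x$. Given an iterate $x_k$ and a direction $s_k$, this leads to Newton's step rule
\begin{equation}\label{eq:step}
x_{k+1}=x_k+\alpha_ks_k,\qquad \alpha_k=-\frac{\ip{\nabla f|_{x_k}}{s_k}}{\BH|_{x_k}(s_k,s_k)}.
\end{equation}
Carlsson, Nikitin, Troedsson and Wendt \cite{CNTW} showed how to evaluate the denominator cheaply in large imaging problems, and they considered four methods built on it. Gradient Descent (BH-GD) takes $s_k=-\nabla f|_{x_k}$. The Conjugate Gradient method (BH-CG) uses the directions of Daniel \cite{Daniel}. Newton's method (BH-N) solves the Newton equation, and its truncated version (BH-QN) does so approximately, by a few inner Conjugate Gradient iterations. The convergence theorem proved there, \cite[Theorem 3]{CNTW}, says that BH-GD converges linearly near a minimum at which the Hessian is positive definite.

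There is good reason to expect trouble without this hypothesis. The denominator in \eqref{eq:step} may then be tiny, and the step may go far outside the region where the quadratic model is accurate. This happens already for $x^4/4+y^{12}/12$, where a step of BH-GD taken near the origin can multiply the objective by an arbitrarily large factor (Section \ref{sec:example}). The convergence theory for analytic objectives in \cite{AMA} assumes a sufficient decrease at each step, and so does not apply. Degenerate minima with quartic growth are treated in \cite{DDJ,DD}, where nearly linear rates are obtained by a different step rule, which combines short steps with Polyak steps. Newton's method is known to behave erratically at certain singular solutions \cite{GO}. We know of no earlier convergence theorem for \eqref{eq:step} that covers general degenerate convex minima.

In this work we show that \emph{convexity alone suffices for BH-GD when $f$ is real analytic}. The Hessian may have any rank, and the minimum need not be isolated. The proof rests on a weighted distance to the set of minimizers, determined by the orders of vanishing of $f$, which decreases at every step even when $f$ does not.

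We then establish the limits of this result. The main lower bound applies to each individual function. If $f$ is convex and analytic, its Hessian at the minimum is nonzero, and $f$ does not grow quadratically away from its minimizers, then our sublinear upper bound is attained from an open set of initial points accumulating at the minimum. Among convex analytic functions with nonzero Hessian, the linear rate of \cite{CNTW} therefore extends exactly to those with quadratic growth. The main example concerns BH-CG, which outperforms BH-GD in the experiments of \cite{CNTW}. We give a convex polynomial on which BH-GD converges from every point, while BH-CG spirals to infinity from an open set of points arbitrarily close to the minimum.

Section \ref{sec:taylor} describes a convex analytic function near a minimum, and Section \ref{sec:key} derives the inequality that controls Newton's step. Section \ref{sec:conv} contains the convergence theorem, the lower bounds, and examples showing that the hypotheses are needed. Section \ref{sec:other} treats the remaining methods, and Section \ref{sec:concl} concludes.

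\section{Taylor's formula at a degenerate minimum}\label{sec:taylor}

When the Hessian is singular, the usual Taylor expansion should be replaced by one in which different directions carry different weights. For isolated minima of finite type this expansion is due to Schulz \cite{Schulz}. We need a version that allows non-isolated minima, and we include a proof.

\subsection{Orders of vanishing}

\begin{assumption}\label{ass}
The space $\X$ is a real inner product space of dimension $n<\infty$; a complex space is regarded as a real one. The function $f$ is convex, real analytic and nonconstant on a ball centered at a minimizer $\hat x$. We normalize so that $\hat x=0$ and $f(0)=0$.
\end{assumption}

We write $g=\nabla f|_x$, $\BH=\BH|_x$, and $H$ for the Hessian operator, so that $\BH(u,v)=\ip{Hu}{v}$. The Hessian operator at $0$ is $\hat H$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

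\begin{definition}
The \emph{order} of $v\in\X$ is the order of vanishing of $t\mapsto f(tv)$ at $t=0$. The smallest and largest finite orders are denoted $p$ and $q$, and $Z$ is the set of vectors of infinite order.
\end{definition}

Finite orders are even, since $f\ge0$. By convexity,
\[
0\le f(t(u+v))\le \tfrac12f(2tu)+\tfrac12f(2tv),
\]
so the vectors of order at least $m$ form a subspace $E_m$. The chain $\X=E_2\supset E_4\supset\cdots$ stabilizes at $Z$. By analyticity $Z\ne\X$, and $f$ vanishes on $Z$ near $0$. Thus $p$ and $q$ are well defined. Since $E_4=\ker\hat H$, we have $p=2$ if and only if $\hat H\neq0$.

Choose an orthonormal basis $e_1,\dots,e_n$ consisting of bases of $Z$ and of the spaces $E_m\cap E_{m+2}^\perp$. Let $m_i$ be the order of $e_i$, and let $w_i=1/m_i$, with $w_i=0$ if $e_i\in Z$. Note that $0\le w_i\le 1/2$. In these coordinates we set
\[
W=\operatorname{diag}(w_i),\qquad B=W(I-W),\qquad \delta_\lambda x=(\lambda^{w_i}x_i)_{i=1}^n,\qquad \rho(x)=\sum_{m_i<\infty}x_i^{m_i},
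\]
so that $\rho(\delta_\lambda x)=\lambda\rho(x)$. Let $z(x)$ be the orthogonal projection of $x$ onto $Z$, and let $d(x)=\|x-z(x)\|$. Finally, define
\begin{equation}\label{eq:VQ}
V(x)=\ip{Bx}{x},\qquad Q(x)=\ip{\nabla f|_x}{Bx}.
\end{equation}
We have $V\asymp d^2$, and $\rho\ge c\,d^{\,q}$ near $0$.

\subsection{The weighted expansion}

\begin{proposition}\label{prop:exp}
Under Assumption \ref{ass}, as $x\to0$ with $x\notin Z$,
\begin{gather}
f\asymp Q\asymp\rho,\label{eq:comp}\\
|x_i|\le\rho^{w_i},\qquad |\partial_if|\le C\rho^{1-w_i},\qquad |\partial_i\partial_jf|\le C\rho^{1-w_i-w_j},\label{eq:der}\\
\ip{g}{Wx}=f+o(\rho),\qquad \BH(Wx,Wx)=Q+o(\rho).\label{eq:euler}
\end{gather}
\end{proposition}

\begin{proof}
For small $x$, convexity gives $0\le f(x)\le\frac1n\sum_if(nx_ie_i)\le C\rho(x)$. Let $\Lambda$ be a common multiple of the finite $m_i$, and let $D=\{u:\|z(u)\|<r\}$ with $r$ small. The function
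\[
(\tau,u)\mapsto f\big((\tau^{\Lambda w_i}u_i)_{i=1}^n\big)
\]
is analytic near $\{0\}\times D$, and it is $O(\tau^\Lambda)$ for each $u\in D$. It is therefore $\tau^\Lambda$ times an analytic function. Consequently $F_\lambda(u)=\lambda^{-1}f(\delta_\lambda u)$ converges as $\lambda\to0^+$ to an analytic function $P$ on $D$, locally uniformly together with all derivatives. The limit is convex and nonnegative, and $P(\delta_\lambda u)=\lambda P(u)$.

We claim that $P>0$ on $Z^\perp\setminus\{0\}$. The zero set of $P$ in $Z^\perp$ is convex and contains $0$. It has nonempty interior in its linear span, so by analyticity it equals that span. This subspace is invariant under all $\delta_\lambda$, and hence under $W$. If it were nontrivial it would contain an eigenvector of $W$, that is, a nonzero $v\in E_m\cap E_{m+2}^\perp$ for some finite $m$. But then $P(v)=\lim_{t\to0^+}t^{-m}f(tv)>0$. This proves the claim.

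Differentiating $P(\delta_\lambda u)=\lambda P(u)$ at $\lambda=1$, and then with respect to $u$, gives
\begin{equation}\label{eq:eulerP}
\ip{\nabla P}{Wu}=P,\qquad \nabla^2P\,Wu=(I-W)\nabla P,\qquad \ip{\nabla^2P\,Wu}{Wu}=\ip{\nabla P}{Bu}.
\end{equation}
If the last quantity vanishes at $u$, then $\nabla^2P\,Wu=0$, since $\nabla^2P$ is positive semidefinite. The other two identities then give $\nabla P=0$ and $P=0$. Hence both $P$ and $\ip{\nabla P}{Bu}$ are positive on the compact set $\{u:\rho(u)=1,\ z(u)=0\}$.

Now write $x=\delta_\lambda u$ with $\lambda=\rho(x)$. Then $\rho(u)=1$, and both $\lambda$ and $z(u)=z(x)$ tend to $0$ with $x$. Moreover,
\[
f(x)=\lambda F_\lambda(u),\quad \partial_if(x)=\lambda^{1-w_i}\partial_iF_\lambda(u),\quad \partial_i\partial_jf(x)=\lambda^{1-w_i-w_j}\partial_i\partial_jF_\lambda(u).
\]
All the assertions follow from \eqref{eq:eulerP}, the positivity just shown, and the convergence $F_\lambda\to P$.
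\end{proof}

In particular, the minimizers near $0$ are exactly the points of $Z$, and $g\ne0$ off $Z$. Convexity gives $f\le\|g\|\,d\le C\|g\|f^{1/q}$, which is the {\L}ojasiewicz inequality
\begin{equation}\label{eq:loj}
\|g\|\ge cf^{1-1/q}.
\end{equation}

\subsection{An example: a sum of two powers}\label{sec:example}

Let $f(x,y)=x^p/p+y^q/q$ on $\R^2$, with $p\le q$ even. Here $Z=\{0\}$, $W=\operatorname{diag}(1/p,1/q)$ and $P=f$. Take $p=4$ and $q=12$, and consider the point $(t^4,t)$ for small $t>0$. There
\[
g=(t^{12},t^{11}),\qquad \BH(g,g)=14t^{32},\qquad \frac{\|g\|^2}{\BH(g,g)}=\frac{1+t^2}{14t^{10}}.
\]
One step of BH-GD moves the first coordinate to $-t^2/14+O(t^4)$. The objective thus jumps from size $t^{12}$ to size $t^8$. In particular, there is no neighborhood of the minimum in which Newton's step always satisfies the Armijo or Wolfe conditions.

\section{The gradient and the bilinear Hessian}\label{sec:key}

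To control Newton's step we need a lower bound for $\BH(g,g)$. The smallest eigenvalue of $H$ is of no use, since it may be zero. We use instead the curve selection lemma \cite{Loj}, in the following form. Suppose that $S\subset\X$ is defined near $0$ by finitely many strict or weak inequalities between analytic functions, and that $0$ lies in the closure of $S$. Then there is a curve $x(t)$, analytic near $t=0$, with $x(0)=0$ and $x(t)\in S$ for all small $t>0$.

\begin{theorem}\label{thm:key}
Let $f$ satisfy Assumption \ref{ass} and let $K>4$. For all $x\notin Z$ sufficiently close to $0$,
\begin{equation}\label{eq:key}
\|g\|^4<K\,Q(x)\,\BH(g,g).
\end{equation}
In particular $\BH(g,g)>0$.
\end{theorem}

\begin{proof}
Suppose not, and apply the curve selection lemma to the set where $\rho>0$ and $\|g\|^4\ge KQ\,\BH(g,g)$. Along the resulting curve, $\rho$ and $g$ are analytic in $t$ and not identically zero. Let $r$ and $a$ be their respective orders of vanishing. By \eqref{eq:der} we have $\|g\|\le C\rho^{1/2}$, and hence
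\[
a\ge r/2>0.
\]
Also $x_i(t)=O(t^{rw_i})$, and we claim that
\begin{equation}\label{eq:tangent}
tx_i'(t)=rw_ix_i(t)+o(\rho^{w_i}).
\end{equation}
If $x_i$ vanishes to order exactly $rw_i$, the leading terms of $tx_i'$ and $rw_ix_i$ agree. Otherwise both are $o(t^{rw_i})$. The latter case includes $w_i=0$, because $x(0)=0$. This proves \eqref{eq:tangent}.

Combining \eqref{eq:tangent} with Proposition \ref{prop:exp} gives
\[
t^2\BH(x',x')=r^2\BH(Wx,Wx)+o(\rho)=(r^2+o(1))\,Q.
\]
On the other hand $g'=Hx'$, so
\[
t\,\BH(g,x')=t\ip{g}{g'}=(a+o(1))\|g\|^2.
\]
The Cauchy--Schwarz inequality for the positive semidefinite form $\BH$ now yields
\[
(a^2+o(1))\|g\|^4\le(r^2+o(1))\,Q\,\BH(g,g)\le\frac{r^2+o(1)}{K}\,\|g\|^4.
\]
Since $g\neq0$ for small $t>0$, we get $K\le r^2/a^2\le4$, a contradiction.
\end{proof}

\excont For $p=q=2$ we have $\|g\|^4=4Q\,\BH(g,g)$ at every point, so the number $4$ in Theorem \ref{thm:key} cannot be lowered.\hfill$\diamond$

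\section{Local convergence results}\label{sec:conv}

The proof of \cite[Theorem 3]{CNTW} compares $f$ with its quadratic part and shows that the norm defined by $\hat H$ contracts. When $\hat H$ is singular this is only a seminorm, and Section \ref{sec:example} shows that $f$ cannot take its place. We use the function $V$ from \eqref{eq:VQ}. Throughout this section one step of BH-GD is written
\[
x_+=x-\alpha g,\qquad \alpha=\frac{\|g\|^2}{\BH(g,g)},
\]
and a subscript $+$ or $k$ on a function means evaluation at $x_+$ or at the iterate $x_k$. If an iterate is a minimizer, the sequence is taken to be constant from then on.

\subsection{Gradient Descent}

\begin{theorem}\label{thm:conv}
Let $f$ satisfy Assumption \ref{ass}. There are arbitrarily small neighborhoods $U$ of $0$ such that, for every $x_0\in U$, the iterates of BH-GD are well defined, remain in $U$, and converge to a minimizer $x_\infty$. Moreover, for $k\ge1$,
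\begin{equation}\label{eq:rate}
\|x_k-x_\infty\|\le
\begin{cases}
Ce^{-ck},& p=q,\\
Ck^{-p/(2q-2p)},&p<q,
\end{cases}
\end{equation}
with constants independent of $x_0$.
\end{theorem}

\begin{proof}
Let $x\notin Z$ be close to $0$. Theorem \ref{thm:key} with $K=6$ shows that $\alpha$ is well defined and that $\alpha\|g\|^2\le6Q$. Since $0\le B\le I/4$,
\begin{equation}\label{eq:lyap}
V_+=V-2\alpha Q+\alpha^2\ip{Bg}{g}\le V-2\alpha Q+\tfrac64\alpha Q=V-\tfrac12\alpha Q.
\end{equation}
By \eqref{eq:comp}, \eqref{eq:der} and \eqref{eq:lyap}, the motion along $Z$ satisfies
\begin{equation}\label{eq:drift}
\|z_+-z\|\le C\alpha\rho\le C_0(V-V_+)
\end{equation}
for some constant $C_0>0$. Thus $\|z\|+C_0V$ does not increase, and $U=\{\|z\|+C_0V<\epsilon\}$ is invariant for every small $\epsilon>0$.

Next, \eqref{eq:der} gives $\alpha\ge1/\|H\|\ge c\rho^{2/p-1}$. Hence
\[
V-V_+\ge c\rho^{2/p}\ge cV^{q/p}.
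\]
If $p=q$, then $V_k$ decays geometrically. If $\sigma=q/p-1$ is positive, then $V_{k+1}^{-\sigma}\ge V_k^{-\sigma}+c\sigma$ as long as $V_{k+1}>0$, and so $V_k\le Ck^{-p/(q-p)}$. By \eqref{eq:drift}, the points $z_k$ converge to some $x_\infty\in Z$, and
\[
\|x_k-x_\infty\|\le d(x_k)+C_0V_k\le C\sqrt{V_k}.\qedhere
\]
\end{proof}

The algorithm does not use $p$, $q$ or the adapted basis, which enter only in the proof. For later use we note that \eqref{eq:comp} and \eqref{eq:lyap} imply
\begin{equation}\label{eq:sum}
\sum_k\alpha_kf_k\le C\,d(x_0)^2.
\end{equation}

\subsection{A lower bound for every function with nonzero Hessian}

When $p=2<q$, the bound \eqref{eq:rate} is $O(k^{-1/(q-2)})$. This is also the rate of a small constant step on $y^q$, whereas Newton's step converges linearly on $y^q$. One might therefore hope that the bound is pessimistic. It is in fact attained for every function.

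\begin{theorem}\label{thm:lower}
Let $f$ satisfy Assumption \ref{ass}, with $\hat H\ne0$ and $q>2$. There is an open set $\Omega$, with $0$ in its closure, such that for every $x_0\in\Omega$ the iterates of BH-GD satisfy
\begin{equation}\label{eq:exact}
d(x_k)\asymp\|x_k-x_\infty\|\asymp k^{-1/(q-2)}\qquad(k\to\infty),
\end{equation}
with constants that may depend on $x_0$. If $\hat H$ has at least two distinct positive eigenvalues, then $\Omega$ can be chosen with Lebesgue density one at $0$.
\end{theorem}

The proof uses two propositions. The first shows that a zigzag, once begun, keeps the step lengths bounded forever. For $x\notin Z$ put
\[
\nu=\frac{g}{\|g\|},\qquad h=H\nu-\BH(\nu,\nu)\,\nu,\qquad b(x)=\|h\|.
\]
Thus $\BH(\nu,\nu)=1/\alpha$, the vector $h$ is orthogonal to $\nu$, and $b$ measures how far the gradient is from being an eigenvector. For quadratic functions $b$ is nondecreasing along the iteration. This is the monotonicity used by Akaike \cite{Akaike}; see also \cite{Forsythe,Yu}. We combine it with the usual {\L}ojasiewicz bound on the length of a descent sequence \cite{AMA}.

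\begin{proposition}\label{prop:zigzag}
Let $f$ satisfy Assumption \ref{ass} and let $\gamma>0$. If $x_0\notin Z$ is sufficiently close to $0$ and $b(x_0)\ge2\gamma$, then for all $k$
\[
x_k\notin Z,\qquad c\le\alpha_k\le C,\qquad f_{k+1}\le f_k-\tfrac14\alpha_k\|g_k\|^2.
\]
The constants and the required neighborhood depend only on $f$ and $\gamma$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:conv}, we may assume that all iterates are as close to $0$ as we wish. Let $L$ bound $\|H\|$ near $0$, and consider a point with $b\ge\gamma$. Since $0\le H\le LI$, we have $b^2\le\|H\nu\|^2\le L/\alpha$. Hence $1/L\le\alpha\le L/\gamma^2$, and the length $\ell=\alpha\|g\|$ of the step tends to $0$ with $x$. By Taylor's formula,
\[
g_+=g-\alpha Hg+O(\ell^2)=-\ell\,\big(h+O(\ell)\big).
\]
Thus $g_+\neq0$ and $\nu_+=-h/b+O(\ell)$. Using $\ip{h}{\nu}=0$, $\ip{h}{H\nu}=b^2$ and $H_+=H+O(\ell)$, we obtain
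\[
b_+\ge|\ip{h_+}{\nu}|\ge|\ip{\nu_+}{H_+\nu}|-L|\ip{\nu_+}{\nu}|\ge b-C\ell.
\]
Since $\ell^3=\alpha\ell\cdot\ell\|g\|$, we also have
\[
f_+=f-\tfrac12\ell\|g\|+O(\ell^3)\le f-\tfrac14\ell\|g\|.
\]
By concavity and \eqref{eq:loj}, this gives $f^{1/q}-f_+^{1/q}\ge q^{-1}f^{1/q-1}(f-f_+)\ge c\ell$. Hence, for a suitable constant $C_1$, the quantity $b-C_1f^{1/q}$ does not decrease in this step. If $C_1f_0^{1/q}\le\gamma$, induction shows that $b_k\ge\gamma$ for all $k$, and the proposition follows.
\end{proof}

Bounded steps do not by themselves force slow convergence, since the iterates might avoid the flattest directions. The second proposition excludes this. Let $y(x)$ be the orthogonal projection of $x$ onto the span of the $e_i$ with $m_i=q$.

\begin{proposition}\label{prop:cone}
Let $f$ be as in Theorem \ref{thm:lower} and let $\gamma>0$. There is an open neighborhood $U_\gamma$ of $0$ such that \eqref{eq:exact} holds whenever
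\begin{equation}\label{eq:start}
x_0\in U_\gamma\setminus Z,\qquad b(x_0)>2\gamma,\qquad\|y(x_0)\|>\gamma\,d(x_0).
\end{equation}
\end{proposition}

\begin{proof}
We take $U_\gamma$ so small that Proposition \ref{prop:zigzag} applies, and we put $\xi=\|y\|/f^{1/q}$. By \eqref{eq:der},
\begin{equation}\label{eq:dy}
\|y_+-y\|\le C\alpha f^{1-1/q}.
\end{equation}
In the sum $\ip{g}{Wx}$, separate the terms with $m_i=q$ from those with $m_i\le q-2$. Proposition \ref{prop:exp} then gives
\[
\tfrac12f\le\ip{g}{Wx}\le C\xi f+C\|g\|f^{1/(q-2)}.
\]
Hence there is $\eta_0>0$ such that, near $0$,
\begin{equation}\label{eq:steep}
\xi\le2\eta_0\quad\Longrightarrow\quad\|g\|\ge cf^{1-1/(q-2)}.
\end{equation}

We first show that $\xi_k\ge\eta$ for some $k$, where $\eta\in(0,\eta_0]$ depends only on $f$ and $\gamma$. Suppose that $\xi_k<\eta$ for all $k$. If $\|y_j\|\ge\|y_0\|/2$ for all $j\le k$, then $f_j^{-1/q}\le2\eta/\|y_0\|$ for these $j$. By \eqref{eq:dy} and \eqref{eq:sum},
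\[
\|y_{k+1}-y_0\|\le\frac{C\eta}{\|y_0\|}\sum_{j\le k}\alpha_jf_j\le C_2\,\eta\gamma^{-2}\|y_0\|.
\]
Fix $\eta$ with $C_2\eta\gamma^{-2}\le1/2$. Induction gives $\|y_k\|\ge\|y_0\|/2$ for all $k$, which contradicts Theorem \ref{thm:conv}.

We next show that $\xi\ge\eta$ implies $\xi_+\ge\eta$ along the iteration, after shrinking $U_\gamma$. Since $\alpha$ is bounded, \eqref{eq:dy} and $\xi\ge\eta$ give
\begin{equation}\label{eq:yplus}
\|y_+\|\ge\|y\|\big(1-C\eta^{-1}f^{1-2/q}\big).
\end{equation}
If $\xi\ge2\eta$, then $\xi_+\ge\eta$ follows from $\|y_+\|\ge\|y\|/2$ and $f_+\le f$. If $\eta\le\xi\le2\eta$, then \eqref{eq:steep} and Proposition \ref{prop:zigzag} give
\[
f_+^{1/q}\le f^{1/q}\big(1-cf^{1-2/(q-2)}\big).
\]
As $1-2/(q-2)<1-2/q$, comparison with \eqref{eq:yplus} shows that $\xi_+\ge\xi$ when $f$ is small.

Thus $0<f_k\le\eta^{-q}\|y_k\|^q$ for all large $k$, and \eqref{eq:dy} becomes $\|y_{k+1}\|\ge\|y_k\|-C\|y_k\|^{q-1}$. Since $y_k\to0$, it follows that $\|y_{k+1}\|^{2-q}\le\|y_k\|^{2-q}+C$ for large $k$. Hence
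\[
\|x_k-x_\infty\|\ge d(x_k)\ge\|y_k\|\ge ck^{-1/(q-2)}
\]
for large $k$. The matching upper bound is \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Omega$ be the union over $\gamma>0$ of the open sets \eqref{eq:start}. We show first that $0$ is in its closure.

The range $R$ of $\hat H$ is the span of the $e_i$ with $m_i=2$. Let $\mu$ be the smallest positive eigenvalue of $\hat H$, let $e$ be a basis vector of order $q$, and let $e'\in R$ be a unit vector. For small $t>0$, let $v_t$ minimize $v\mapsto f(te+v)$ over a fixed small closed ball in $R$ centered at $0$. Since $f(te+v)\asymp t^q+\|v\|^2$, we have $\|v_t\|\le Ct^{q/2}$. In particular $v_t$ is an interior point. Consider the segment
\[
te+v_t+\sigma e',\qquad0\le\sigma\le t^{q/2}.
\]
On it $\rho\asymp t^q$, so by \eqref{eq:der} the component of $g$ in $\ker\hat H$ is $O(t^{3q/4})$. The component of $g$ in $R$ vanishes at $\sigma=0$. At $\sigma=t^{q/2}$ it has norm at least $\mu t^{q/2}/2$, because $\BH(e',e')\ge\mu/2$ near $0$. Therefore $\BH(\nu,\nu)=\ip{\hat H\nu}{\nu}+o(1)$ is $o(1)$ at one end of the segment, and at least $\mu-o(1)$ at the other. At some point in between it equals $\mu/2$. There
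\[
b\ge\|(\hat H-\tfrac\mu2I)\nu\|-o(1)\ge\tfrac\mu2-o(1),
\]
since $\hat H$ has no eigenvalue in $(0,\mu)$. Also $\|y\|/d\to1$ on the segment as $t\to0$. These points thus belong to $\Omega$ for small $t$, and they tend to $0$.

Finally, let $u$ be a vector such that $y(u)\ne0$ and $\hat Hu$ is neither zero nor an eigenvector of $\hat H$. As $t\to0^+$ we have $t^{-1}\nabla f|_{tu}\to\hat Hu$, so $b(tu)$ has a positive limit. Hence $tu\in\Omega$ for all small $t>0$. If $\hat H$ has two distinct positive eigenvalues, the excluded vectors $u$ lie in finitely many proper subspaces. Dominated convergence over the unit ball then shows that $\Omega$ has density one at $0$.
\end{proof}

By \eqref{eq:comp}, the condition $q=2$ is equivalent to the quadratic growth condition $f\ge c\,d^2$ near $0$. Theorems \ref{thm:conv} and \ref{thm:lower} therefore show that, under Assumption \ref{ass} with $\hat H\ne0$, \emph{BH-GD converges linearly from all nearby points if and only if $f$ has quadratic growth}.

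\excont On $x^p/p+y^q/q$ the convergence is linear when $p=q$. On $x^2/2+y^4/4$ there are open sets of initial points, arbitrarily close to the origin, from which the error is of exact order $k^{-1/2}$.\hfill$\diamond$

\subsection{A lower bound when the Hessian vanishes}

For $2<p<q$ the exponent in \eqref{eq:rate} is larger than $1/(q-2)$. When $p$ divides $q$, it cannot be improved in terms of $p$ and $q$.

\begin{proposition}\label{prop:pq}
Let $2<p<q$ be even integers such that $p$ divides $q$. There is a convex polynomial on $\R^2$, with unique minimizer $0$ and with these orders, for which BH-GD has error $\asymp k^{-p/(2q-2p)}$ from certain initial points arbitrarily close to $0$.
\end{proposition}

\begin{proof}
Put $s=p/2$ and $m=2q/p$, and let $f=\varphi^s$ with $\varphi(x,y)=x^2/2+y^m/m$. This function is convex and has orders $p$ and $q$. With $G=\nabla\varphi$, the step of BH-GD is $-aG$, where
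\[
\frac1a=\frac{\ip{\nabla^2\varphi\,G}{G}}{\|G\|^2}+(s-1)\frac{\|G\|^2}{\varphi}.
\]
For $y>0$ let $T=x^2/y^{2m-2}$ and $\epsilon=y^{m-2}$. Then $x_+=(1-a)x$ and $y_+=(1-a\epsilon)y$. Uniformly for $T$ in compact subsets of $(0,\infty)$,
\[
\frac1a=\frac{T+(m-1)\epsilon}{1+T}+(s-1)m(1+T)\epsilon+O(\epsilon^2).
\]
Insert this in $T_+=T(1-a)^2(1-a\epsilon)^{2-2m}$. With $c_0=2(s-1)m>0$, one and two steps give
\begin{align*}
\log T_+&=-\log T-c_0\epsilon\,\frac{(1+T)^3}{T}+O(\epsilon^2),\\
\log T_{++}&=\log T+c_0\epsilon\,\frac{(1+T)^3(T-1)}{T^2}+O(\epsilon^2).
\end{align*}
For small $y$, two steps therefore increase $T$ if $T=2$, and decrease it if $T=1/2$.

Fix a small $y_0>0$ and let $T_0$ range over $J=[1/2,2]$. As long as $T_{2j}$ stays in $J$, the numbers $y_k$ are positive and decreasing. Let $J^+$ and $J^-$ be the sets of $T_0$ for which the sequence $T_{2j}$ first leaves $J$ upwards and downwards, respectively. They are disjoint, with $2\in J^+$ and $1/2\in J^-$. They are open in $J$, since a sequence that touches an endpoint leaves through that endpoint two steps later. As $J$ is connected, some $T_0$ belongs to neither set. For this orbit $a_k\asymp1$ and $y_{k+1}=y_k-a_ky_k^{m-1}$. Hence $y_k\asymp k^{-1/(m-2)}$, and the first coordinate is $O(y_k^{m-1})$. Finally, $1/(m-2)=p/(2q-2p)$.
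\end{proof}

\subsection{The role of analyticity and convexity}

At an isolated minimum of a smooth convex function, analyticity is needed only to exclude infinite flatness.

\begin{proposition}\label{prop:finite}
The conclusion of Theorem \ref{thm:conv} holds if $f$ is $C^\infty$ and convex near $0$, with $f(0)=0$ and $f(x)\ge c\|x\|^N$ near $0$ for some $N$.
\end{proposition}

\begin{proof}
Take an even integer $M\ge4N+4$, and let $\tilde f$ be the sum of $\|x\|^M$ and the Taylor polynomial of $f$ of degree $M$. The Hessian of $\|x\|^M$ is at least $M\|x\|^{M-2}I$, and that of the Taylor remainder is $O(\|x\|^{M-1})$. Hence, near $0$, the polynomial $\tilde f$ is convex and $\tilde f\ge f$. It has the same orders as $f$, and so the same $B$ and $\rho$, with $Z=\{0\}$.

For $\tilde f$, both $Q$ and $\|g\|$ are at least $c\|x\|^N$, by \eqref{eq:comp} and convexity. Theorem \ref{thm:key} then gives $\BH(g,g)\ge c\|x\|^{4N}$. The derivatives of $f-\tilde f$ up to order two are $O(\|x\|^{M-2})$. Replacing $\tilde f$ by $f$ therefore changes these three quantities by factors $1+o(1)$. Thus $f$ satisfies \eqref{eq:key} with $K=6$, as well as $Q\asymp\rho$ and $\|H\|\le C\rho^{1-2/p}$. When $Z=\{0\}$, the proof of Theorem \ref{thm:conv} uses nothing else.
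\end{proof}

Smooth convex functions can behave much worse than analytic ones, as the examples of Bolte and Pauwels \cite{BP} show for several other algorithms. For BH-GD there are short explicit examples.

\begin{proposition}\label{prop:hyp}
Each of the following classes contains a function with unique minimizer $0$ for which BH-GD diverges to infinity from points arbitrarily close to $0$, with $\BH(g,g)>0$ at every iterate:
\begin{itemize}
\item[(i)] convex $C^\infty$ functions on $\R$ with $f''(x)>0$ for $x\ne0$;
\item[(ii)] homogeneous polynomials on $\R^2$ that are positive away from $0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $f$ be the even function with $f(0)=0$ and
\[
f'(x)=x^{1/3}\exp\Big(-\int_x^1\frac{\sin^2(\pi\log_2t)}{t^2}\,dt\Big),\qquad x>0.
\]
For small $x$ the integral is at least $c/x$, and $f^{(j+1)}(x)=O(x^{-2j})f'(x)$ for every $j$. Hence $f\in C^\infty(\R)$. For $x>0$,
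\[
\frac{f''(x)}{f'(x)}=\frac1{3x}+\frac{\sin^2(\pi\log_2x)}{x^2}>0.
\]
At the points $x=\pm2^j$, $j\in\mathbb Z$, the iteration gives $x_+=x-f'(x)/f''(x)=-2x$.

(ii) With $u=x^2-y^2$, let $f=8y^8+48uy^6+29u^2y^4+1500u^4$. This form is positive away from $0$, because $f(x,0)=1500x^8$ and $8+48u+1500u^4\ge4/5$ for all real $u$. Its gradient at $(1,1)$ is $32(3,-1)$, and
\[
f(1-3s,1+s)=8-320s+160s^2+O(s^3).
\]
Newton's step is $s=1$, which leads to $(-2,2)$. By symmetry and homogeneity, the iterates from $(t,t)$ are $((-2)^kt,2^kt)$.
\end{proof}

\section{Other optimization methods}\label{sec:other}

The remaining methods of \cite{CNTW} use the Hessian to choose the direction as well as the step. None of them shares the local convergence in Theorem \ref{thm:conv}.

\subsection{The Conjugate Gradient method}

BH-CG combines \eqref{eq:step} with the directions
\[
s_0=-\nabla f|_{x_0},\qquad s_{k+1}=-\nabla f|_{x_{k+1}}+\beta_ks_k,\qquad \beta_k=\frac{\BH|_{x_{k+1}}(\nabla f|_{x_{k+1}},s_k)}{\BH|_{x_{k+1}}(s_k,s_k)}.
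\]
We consider the method without periodic restart. A safeguard discussed in \cite{CNTW} is to restart whenever $s_k$ fails to be a descent direction, and this never occurs in our example. The idea of building a counterexample from one step and a symmetry is familiar from the nonconvex examples of Powell \cite{Powell} and Mascarenhas \cite{Masc}. Here the function is convex, and the orbit starts arbitrarily close to its minimum.

\begin{theorem}\label{thm:cg}
There are a homogeneous polynomial $f$ of degree $50$ on $\R^2$, whose Hessian is positive definite at every $x\ne0$, a nonempty open cone $\mathcal C$, and constants $c>0$ and $\lambda_0>1$ with the following property. For every $x_0\in\mathcal C$, the iterates of BH-CG are well defined, every $s_k$ is a descent direction, and $\|x_k\|\ge c\lambda_0^k\|x_0\|$.
\end{theorem}

For this $f$ we have $p=q=50$. By Theorem \ref{thm:conv} and scaling, BH-GD converges linearly from every point of the plane.

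\begin{proof}
We identify $\R^2$ with $\C$ and write $z=x+iy=re^{i\omega}$. The notation in this proof is independent of the previous sections. Put $\theta=\pi/22$ and $\epsilon=1/7$.

\smallskip\emph{Step 1: the spiral.} We have
\[
2\sin(\theta/2)<\epsilon<\tan\theta.
\]
The first inequality follows from $\pi<22/7$, and the second from $\tan\theta>\theta+\theta^3/3>0.1436$. The outer quantities are the values of $|\lambda e^{i\theta}-1|$ at $\lambda=1$ and $\lambda=1/\cos\theta$. Hence there is a number
\[
\zeta=\lambda e^{i\theta}=1+\epsilon e^{i\phi},\qquad1<\lambda<1/\cos\theta.
\]
Since $\operatorname{Re}\zeta<1$, we may take $\pi/2<\phi<\pi$. Put $\chi=\phi-\theta$. The triangle with vertices $0,1,\zeta$ has angle $\pi-\phi$ at $1$ and angle $\chi$ at $\zeta$. As $\lambda>1$, we get
\begin{equation}\label{eq:angles}
0<\chi<\pi-\phi<\pi/2,\qquad\text{and thus}\qquad \pi/2<\phi<\pi/2+\theta/2.
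\end{equation}
The steps of the spiral $\zeta^k$ are $\Delta_k=\zeta^{k+1}-\zeta^k$. The arguments of $\Delta_{-1}$ and $\Delta_0$ are $\chi$ and $\phi$, and
\begin{equation}\label{eq:identity}
\Delta_0+\epsilon^2=(\zeta-1)+|\zeta-1|^2=(\zeta-1)\bar\zeta=\lambda^2\Delta_{-1}.
\end{equation}
Define $\kappa=-\epsilon^{-2}\cot\phi\cot\chi$. Let $a=-\cos\phi$. Then $0<a<\epsilon/2$, because $|\zeta|>1$, and \eqref{eq:identity} gives $\cot\chi=(\epsilon-a)/\sin\phi$. Hence
\[
\kappa=\frac{a(\epsilon-a)}{\epsilon^2(1-a^2)}\in(0,1).
\]

\smallskip\emph{Step 2: the polynomial.} Define $\delta$ by $44^2\delta/(1+\delta)=50(1-\kappa)$, so that $0<\delta<1/2$, and let
\[
F(z)=|z|^{50}+\delta|z|^6\operatorname{Re}z^{44}=\big(r\,h(\omega)\big)^{50},\qquad h(\omega)=(1+\delta\cos44\omega)^{1/50}.
\]
With $t=\cos44\omega$,
\[
\frac{h''}{h}\ge(\log h)''=-\frac{44^2\delta}{50}\,\frac{t+\delta}{(1+\delta t)^2}\ge-\frac{44^2\delta}{50(1+\delta)}=\kappa-1,
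\]
since $(t+\delta)/(1+\delta t)^2$ is increasing on $[-1,1]$ when $\delta\le1/2$. Thus $h+h''>0$. The Hessian of $rh(\omega)$ is $(h+h'')/r$ times the projection onto the angular direction, and the radial derivative of $rh(\omega)$ is positive. It follows that the Hessian of $F$ is positive definite away from $0$.

Now compare $F$ with
\[
F_0=(1+\delta)(x^2+\kappa y^2)^{25}=(1+\delta)r^{50}\big(1-(1-\kappa)\sin^2\omega\big)^{25}.
\]
The two angular factors are even, and have the same value and the same second derivative at $\omega=0$. Hence $F$ and $F_0$ agree to third order at $z=1$. In particular the Hessian of $F$ at $1$ is a positive multiple of $\operatorname{diag}(1,\kappa\epsilon^2)$. By the definition of $\kappa$, the vectors $\Delta_{-1}$ and $\Delta_0$ are conjugate for this Hessian.

Given a point $z\neq0$ and an incoming direction, call Newton's step along the conjugate line the \emph{conjugate step}. This operation commutes with linear changes of variables. By Euler's identity $\nabla^2F\,z=49\nabla F$, the conjugate step is the projection of $-\epsilon^2z$ onto the conjugate line, along the incoming direction. By \eqref{eq:identity}, the conjugate step at $1$ with incoming direction $\Delta_{-1}$ is therefore $\Delta_0$. Since $F(\zeta z)=\lambda^{50}F(z)$, repeated conjugate steps generate the whole spiral.

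\smallskip\emph{Step 3: stability.} Let $\omega$ and $\psi$ be the arguments of the point and of the incoming direction. By homogeneity, a conjugate step followed by a rotation through $-\theta$ defines a smooth map of $(\omega,\psi)$ near its fixed point $(0,\chi)$. The derivative of this map at the fixed point depends only on the derivatives of $F$ at $1$ up to order three. We may thus compute it with $F_0$.

The substitution $(x,y)\mapsto(x,\sqrt\kappa\,y)$ turns $F_0$ into a multiple of $|z|^{50}$. It maps an angle $\omega$ to an angle $\tilde\omega$ with
\[
\frac{d\tilde\omega}{d\omega}=\frac{\sqrt\kappa}{\varrho(\omega)},\qquad\varrho(\omega)=\cos^2\omega+\kappa\sin^2\omega.
\]
For $|z|^{50}$ the conjugate step commutes with rotations, and the Hessian at $1$ is proportional to $\operatorname{diag}(1,\epsilon^2)$. If the incoming direction at $1$ is $(A,1)$ with $A>0$, the step is
\[
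\frac{\epsilon^2}{A^2+\epsilon^2}\,(-\epsilon^2,A).
\]
The arguments $\Phi$ of the step and $\Theta$ of the new point thus satisfy $\cot\Phi=-\epsilon^2/A$ and $\tan\Theta=\epsilon^2A/(A^2+\epsilon^2-\epsilon^4)$. Their derivatives with respect to the incoming angle $\operatorname{arccot}A$ are
\[
\Phi'=\frac{\epsilon^2(1+A^2)}{A^2+\epsilon^4},\qquad
\Theta'=\frac{\epsilon^2(1+A^2)(A^2-\epsilon^2+\epsilon^4)}{(A^2+\epsilon^2-\epsilon^4)^2+\epsilon^4A^2}.
\]
At our fixed point, \eqref{eq:angles} gives $A^2=\cot^2\chi/\kappa=\epsilon^2\cot\chi/|\cot\phi|>\epsilon^2$. Hence $0<\Theta'\le\Phi'<1$. Returning to the original angles, and using the coordinates $u=\omega$ and $v=(\psi-\chi)/\varrho(\chi)$, we find that the linearized map is
\[
u_+=\varrho(\theta)\big((1-\Theta')u+\Theta'v\big),\qquad
v_+=\frac{\varrho(\phi)}{\varrho(\chi)}\big((1-\Phi')u+\Phi'v\big).
\]
Both prefactors lie in $(0,1)$, because $\kappa<1$ and $|\cos\phi|<\cos\chi$. The linearized map is therefore a strict contraction in the maximum norm. Consequently $(0,\chi)$ has arbitrarily small invariant neighborhoods $\mathcal N$. On these, each conjugate step multiplies $|z|$ by at least $\lambda_0=(1+\lambda)/2$.

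\smallskip\emph{Step 4: the initial direction.} It remains to arrange that BH-CG, which begins with a gradient step, follows these orbits. View $\Delta_0$ as a column vector, and put
\[
\Gamma=\Delta_0\Delta_0^t+\operatorname{diag}(0,\tau),\qquad f(x)=F(\Gamma^{1/2}x),\quad x\in\R^2,
\]
with $\tau>0$. The matrix $\Gamma$ is positive definite because $\operatorname{Re}\Delta_0\ne0$. In the variables $z_k=\Gamma^{1/2}x_k$ and $\sigma_k=\Gamma^{1/2}s_k$, BH-CG takes Newton's step for $F$ along
\[
\sigma_0=-\Gamma\nabla F|_{z_0},\qquad\sigma_k=-\Gamma\nabla F|_{z_k}+\beta_{k-1}\sigma_{k-1},
\]
where $\sigma_k$ is conjugate to $\sigma_{k-1}$ at $z_k$. For $k\ge1$ this is a conjugate step, provided that $\sigma_k\ne0$.

The gradient of $F$ at $\zeta^k$ is a positive multiple of $e^{ik\theta}$. Since $\operatorname{Re}\Delta_0<0$, the direction $\sigma_0$ at $z_0=1$ is a positive multiple of $\Delta_0$. The first step thus leads to $\zeta$. We claim that, for large $\tau$,
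\begin{equation}\label{eq:det}
\det\big(\Delta_{k-1},-\Gamma e^{ik\theta}\big)>0\qquad\text{for all }k.
\end{equation}
Replacing $k$ by $k+22$ reverses the directions of both vectors, so it suffices to consider $0\le k\le21$. For $k=0$ the claim follows from $\det(\Delta_{-1},\Delta_0)>0$. For $1\le k\le21$, the determinant is an affine function of $\tau$ with slope $-\sin(k\theta)\operatorname{Re}\Delta_{k-1}$. This slope is positive, since by \eqref{eq:angles} the argument $\phi+(k-1)\theta$ of $\Delta_{k-1}$ lies in $(\pi/2,3\pi/2)$. Fix $\tau$ such that \eqref{eq:det} holds.

Along the spiral, \eqref{eq:det} gives $\det(\Delta_{k-1},\sigma_k)>0$. Since also $\det(\Delta_{k-1},\Delta_k)>0$, induction shows that $\sigma_k$ is a positive multiple of $\Delta_k$. In particular $\sigma_k\neq0$ and $\alpha_k>0$, so $s_k$ is a descent direction. Up to scaling, only finitely many strict inequalities have been used. They persist for all states in $\mathcal N$, rotated through multiples of $\theta$, if $\mathcal N$ is small enough. Finally, if the argument of $z_0$ is close enough to $0$, then by continuity and homogeneity the first step multiplies $|z_0|$ by at least $\lambda_0$ and leads, after rotation through $-\theta$, to a state in $\mathcal N$. These $z_0$ form an open cone, on which $|z_k|\ge\lambda_0^k|z_0|$. We take $\mathcal C$ to be its image under $\Gamma^{-1/2}$.
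\end{proof}

\subsection{Newton and Quasi-Newton methods}

Divergence of Newton's method from points arbitrarily close to a singular solution is a known phenomenon \cite{GO}. For completeness we record an instance that satisfies Assumption \ref{ass}. Let
\[
f(x,y)=x^6+30x^4y^4+168x^2y^8+32y^{12}.
\]
The diagonal entries of its Hessian are nonnegative. For $y\ne0$ and $t=x^2/y^4-1\ge-1$, the determinant of the Hessian is
\[
144y^{18}\,(847+1056t+11550t^2+1560t^3+75t^4)\ge144y^{18}\,(847+1056t+9990t^2)>0.
\]
Hence $f$ is convex. At $(1,1)$,
\[
\nabla f=\begin{pmatrix}462\\1848\end{pmatrix}=\begin{pmatrix}726&3168\\3168&13992\end{pmatrix}\begin{pmatrix}5\\-1\end{pmatrix},
\]
where the matrix is the Hessian. Thus BH-N maps $(1,1)$ to $(-4,2)$. The method commutes with the maps $(x,y)\mapsto(\pm s^2x,sy)$, $s>0$, so the iterates from $(s^2,s)$ are $((-4)^ks^2,2^ks)$. In the plane, two inner Conjugate Gradient iterations solve the Newton equation exactly, and \eqref{eq:step} then gives $\alpha_k=1$. The same divergence therefore occurs for BH-QN with two or more inner iterations.

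\section{Conclusion}\label{sec:concl}

For real analytic functions, Gradient Descent with Newton's step rule converges locally under convexity alone. Its progress is measured by a weighted distance to the minimizers, while the objective may oscillate strongly. When the Hessian at the minimum is nonzero, the worst local rate is now known for each such function: it is linear under quadratic growth, and of exact order $k^{-1/(q-2)}$ otherwise. The convergence theorem does not extend to all smooth convex functions, to all polynomials with an isolated minimum, or to BH-CG, BH-N and BH-QN. The last three methods thus need additional safeguards at degenerate minima, and for BH-CG a restart at non-descent directions is not enough.

When the Hessian vanishes and $p<q$, we have proved that the exponent $p/(2q-2p)$ is optimal only for $p$ dividing $q$, and only by an example. The remaining pairs $(p,q)$, and the exact rate for an individual function in this case, are left open.

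\end{document}
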